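# Sums of Composite Coefficients of Determination under Limited Independence and Their Application in Multi-Response Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multivariate composite coefficient of determination (MCCD) lets each predictor choose its own projection of a $q$-dimensional response. We ask how large the total dependence of the response on $p$ predictors can be when any $t\ge2$ of them are independent. Let $m=\lfloor t/2\rfloor$. If the response has a bounded density with sufficient polynomial decay, the sum of the predictor-to-response halves of MCCD is $O(1)$, $O(\log p)$ or $O(p^{1-2m/q})$, according as $q<2m$, $q=2m$ or $q>2m$. These orders are attained for every response law with a density bounded below on a ball, except when $q=2m\ge4$, where our lower bound is $\log\log p$. For laws satisfying both conditions, the sum therefore stays bounded exactly when $2m>q$. Under pairwise independence the density condition can be replaced by continuity of the projections. The only cost is at $q=2$, where the worst case becomes $\log^2p$. We deduce bounds, free of $p$, on the number of predictors that pass a screening threshold.

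**Keywords:** Bessel inequality, Chatterjee's correlation, model size, multivariate response, pairwise independence, variable screening.

## 1 Introduction

Kong, Xia and Zhong (2018) introduced the composite coefficient of determination (CCD) as a marginal utility for variable screening. For continuous variables it is the average, over the two directions, of the measure of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021). Their Theorem 3 controls the size of the screened model through the sum of all marginal utilities, but does not bound that sum. Their Section 4.2 defines a multivariate version, MCCD, by maximizing over linear projections. There they also point to the theorem of Sun (1998), by which pairwise and mutual independence are almost equivalent in very large families.

These two parts of their paper suggest a question. How large can the sum of the utilities be for a multivariate response, and does it matter whether the predictors are mutually or only pairwise independent? Limited independence is common in screening. Two-factor interactions of independent signs are pairwise but not three-wise independent, and the columns of an orthogonal array of strength $t$ are $t$-wise independent.

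For a scalar response the distinction does not matter. By Bessel's inequality, the predictor-to-response coefficients of pairwise independent predictors sum to at most one. This is familiar for independent inputs in sensitivity analysis (Gamboa, Klein and Lagnoux, 2018). The argument fails for MCCD, because different predictors are scored against different projections.

We show that the conclusion fails too, and we find how much independence restores it. For a regular $q$-dimensional response, such as a nondegenerate normal vector, the sum is bounded over all $t$-wise independent predictors if and only if $2\lfloor t/2\rfloor>q$. When $2\lfloor t/2\rfloor<q$ we obtain its exact polynomial order. In particular, for $q\ge3$ the worst-case average utility is of order $p^{-2/q}$ under pairwise independence and $p^{-1}$ under mutual independence.

We know of no earlier bound on this sum for $q\ge2$. Model-size bounds such as that of Fan, Feng and Song (2011) concern a scalar response and involve the largest eigenvalue of a covariance matrix. Arnese and Lacker (2026) study when typical low-dimensional marginals of a high-dimensional law are close to product measures, using distances such as the bounded-Lipschitz one. Narayanan (2018) showed that a pairwise independent random walk can exceed the usual maximal inequality by a logarithmic factor, and we use his example once. Chaining under limited independence appears in that paper and in Suzuki (2026).

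Several of our tools are borrowed. Gaussian smoothing is used as in the optimal matching problem (Ambrosio, Stra and Trevisan, 2019; Bobkov and Ledoux, 2021). The lower bounds adapt classical constructions of sets with distinct sums (Bose and Chowla, 1962; Halberstam and Roth, 1966) and of $t$-wise independent signs (Alon, Babai and Itai, 1986). The distribution-free bound uses the hierarchical cuttings of Chazelle (1993).

Section 2 defines the quantities and states the main theorem, and Section 3 applies it to screening. Section 4 treats irregular responses and the symmetric coefficient. The proofs are in the Appendix.

## 2 Total Dependence of a Multivariate Response

### 2.1 Definitions

For a real variable $V$ with continuous distribution function $F_V$ and any random element $X$, let
$$
\xi(V\mid X)=6\int \operatorname{Var}\{\Pr(V\le v\mid X)\}\,dF_V(v)\in[0,1].
$$
For continuous $U$ and $V$ we have $CCD(U,V)=\{\xi(V\mid U)+\xi(U\mid V)\}/2$.

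Let $\mathbf y\in\mathbb R^q$ be the response. We always assume that $b^\top\mathbf y$ has a continuous distribution for every $b\ne0$. Let $X_1,\dots,X_p$, $p\ge2$, be continuous real predictors. With the squared norm, MCCD and its predictor-to-response half are
$$
MCCD(X_k,\mathbf y)=\sup_{b\neq0}CCD(X_k,b^\top\mathbf y),\qquad
\xi_k=\sup_{b\ne0}\xi(b^\top\mathbf y\mid X_k).
$$
We study $\sum_k\xi_k$ first. Section 4.2 shows that the other half obeys no comparable constraint.

The predictors are *$t$-wise independent* if any $t$ or fewer of them are mutually independent. Throughout, $t\ge2$ and $m=\lfloor t/2\rfloor$. No model is assumed to link the predictors to $\mathbf y$.

The following continuity property will be used twice.

**Lemma 1.** *For continuous $V,V'$ and any $X$,*
$$
\big|\xi(V\mid X)^{1/2}-\xi(V'\mid X)^{1/2}\big|\le\sqrt6\,\|F_V(V)-F_{V'}(V')\|_2 .
$$

### 2.2 Order of the sum

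We use two conditions on the response.

(A1) $\mathbf y$ has a density $f$ with $f(x)\le L(1+|x|)^{-2q-1}$.

(A2) $\mathbf y$ has a density that is bounded away from zero on some ball.

Both hold, with some $L$, for every log-concave density, including the nondegenerate normal densities and the uniform density on a cube. Put
$$
r(p)=\begin{cases}1,&q<2m,\\ \log p,&q=2m,\\ p^{1-2m/q},&q>2m.\end{cases}
$$

**Theorem 1.** *(i) Under (A1), any $t$-wise independent predictors satisfy*
$$
\sum_{k=1}^p\xi_k\le C\,r(p),
$$
*where $C$ depends only on $q$, $t$ and $L$.*

*(ii) Fix a law satisfying (A2). There is $c>0$, depending only on this law and $t$, such that for all large $p$ one can construct $\mathbf y$ with this law and $t$-wise independent predictors with*
$$
\sum_{k=1}^p\xi_k\ge\begin{cases}c\log\log p,&\text{if } q=2m\ge4,\\ c\,r(p),&\text{otherwise.}\end{cases}
$$

Under both conditions, the sum is thus bounded over all $p$ and all $t$-wise independent predictors if and only if $2m>q$. For example, a normal response of dimension two or three needs four-wise independence, and one of dimension four or five needs six-wise independence.

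REMARK 1. When $m=1$, the ratio $r(p)/p$ equals $1/p$, $(\log p)/p$ and $p^{-2/q}$ for $q=1$, $q=2$ and $q\ge3$. These are also the orders of the mean squared transport cost in the optimal matching of $p$ uniform points in a cube. The proof of Lemma 1 indicates why: $\xi$ is six times a mean squared Wasserstein distance on the rank scale.

REMARK 2. For $q=2m\ge4$ we prove divergence but do not determine its order, which lies between $\log\log p$ and $\log p$. This is the only gap in Theorem 1.

## 3 Size of the Screened Model

Screening keeps the predictors whose utilities exceed a threshold. For $0<\eta\le1$, let $N(\eta)=\#\{k:\xi_k\ge\eta\}$.

**Corollary 1.** *Under (A1), $t$-wise independent predictors satisfy, whatever the value of $p$,*
$$
N(\eta)\le C\begin{cases}\eta^{-1},&q<2m,\\ \eta^{-1}\log(2/\eta),&q=2m,\\ \eta^{-q/(2m)},&q>2m.\end{cases}
$$
*If $q>2m$, then for each law satisfying (A2) and all small $\eta$, some $t$-wise independent family has $N(\eta)\ge c\,\eta^{-q/(2m)}$.*

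Suppose that a sample of size $n$ gives estimates with $\max_k|\hat\xi_k-\xi_k|\le\eta/2$, where $\eta=c_0n^{-\tau}$. The selected set $\{k:\hat\xi_k\ge\eta\}$ then has at most $N(\eta/2)$ elements. This is $O(n^\tau)$ when $q<2m$ and $O(n^{\tau q/(2m)})$ when $q>2m$. The bound $O(n^\tau\sum_k\xi_k)$, analogous to that of Kong, Xia and Zhong (2018), can instead grow like a power of $p$. The difference matters when $p$ is exponential in $n$.

## 4 Extensions

### 4.1 Arbitrary responses

Since $\xi$ is rank-based, it is natural to seek bounds that hold for every response law. Under pairwise independence we can determine them in every dimension. For $q=1$ the bound is 1, as noted in the Introduction.

**Theorem 2.** *Let the predictors be pairwise independent, and let $\mathbf y$ be any response whose nonzero projections are continuous. Then*
$$
\sum_{k=1}^p\xi_k\le C\begin{cases}\log^2p,&q=2,\\ p^{1-2/q},&q\ge3,\end{cases}
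$$
*where $C$ depends only on $q$. Both orders are attained, even by three-wise independent predictors. For $q=2$ the law of the response in the example depends on $p$.*

Comparing with Theorem 1 for $t\in\{2,3\}$, regularity of the response changes the worst-case order only in dimension two. For $t\ge4$ and responses outside (A1), we claim nothing beyond the bound of Theorem 2.

### 4.2 The symmetric coefficient

**Theorem 3.** *(i) We always have $MCCD(X_k,\mathbf y)\le(1+\xi_k)/2$. Hence the upper bounds of Theorems 1 and 2 hold, under the same assumptions, for $\sum_k\{MCCD(X_k,\mathbf y)-1/2\}_+$.*

*(ii) If $\mathbf y$ is uniform on $[0,1]^q$, the lower bounds of Theorem 1(ii) hold for $\sum_k\{MCCD(X_k,\mathbf y)-1/2\}$.*

*(iii) For every $p$ and $\eta>0$, there are mutually independent predictors and a uniform $\mathbf y$ with $MCCD(X_k,\mathbf y)>1/2-\eta$ for all $k$.*

For a uniform response and $q>2m$, the supremum of $\sum_kMCCD(X_k,\mathbf y)$ over $t$-wise independent predictors therefore exceeds $p/2$ by exactly the order $p^{1-2m/q}$. Part (iii) shows that no amount of independence removes the term $p/2$. The reason is that the fine digits of a response can encode arbitrarily many predictors.

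## Appendix: Technical Proofs

The constants $c,C>0$ may change from line to line. They never depend on $p$.

### A.1 Proof of Lemma 1

For a distribution function $G$ on $[0,1]$,
$$
\int_0^1\{G(s)-s\}^2ds=\int_0^1\{G^{-1}(u)-u\}^2du,
$$
since both sides are the integral of $2|s-u|$ over the region between the graph of $G$ and the diagonal. Let $Q$ and $Q'$ be the conditional quantile functions of $F_V(V)$ and $F_{V'}(V')$ given $X$. Then $\xi(V\mid X)=6E\int_0^1\{Q(u)-u\}^2du$, and likewise for $V'$.

The quantile coupling minimizes mean squared distance, so $E\int(Q-Q')^2\le\|F_V(V)-F_{V'}(V')\|_2^2$. The triangle inequality completes the proof. ∎

### A.2 Proof of Theorem 1(i)

For independent centered variables $Y_k$ with $|Y_k|\le K$ and $V=\sum_kEY_k^2$, the inequality of Rosenthal (1970) gives
$$
\Big\|\sum_kY_k\Big\|_{2m}\le C_m\big(V^{1/2}+K^{1-1/m}V^{1/(2m)}\big).\tag{A.1}
$$
The $2m$th moment of a sum depends only on joint laws of at most $2m$ summands. So (A.1) also holds under $t$-wise independence.

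**Lemma 2.** *Assume (A1) and $t$-wise independence. Let $b_k$ be unit vectors and $0<\delta\le1$. Let $u_k$ be a smooth random function on $\mathbb R$, determined by $X_k$, with $Eu_k(w)=0$ for all $w$. Suppose that, for $0\le l\le q$ and every unit lattice cube $Q$,*
$$
\delta^l|u_k^{(l)}|\le K,\qquad \int_Q\sum_k\delta^{2l}E\{u_k^{(l)}(b_k^\top x)\}^2dx\le A .
$$
*Then*
$$
E\Big|\sum_ku_k(b_k^\top\mathbf y)\Big|\le C\delta^{-q/(2m)}\big(A^{1/2}+K^{1-1/m}A^{1/(2m)}\big).
$$

*Proof.* Put $U(x)=\sum_ku_k(b_k^\top x)$. Divide each $Q$ into cubes $\Delta$ of side $h=1/\lceil1/\delta\rceil\in[\delta/2,\delta]$. On an interval of length $h$ we have $\sup|u|\le h^{-1}\int|u|+\int|u'|$. Applying this in each coordinate gives
$$
\sup_\Delta|U|\le\sum_{\alpha\in\{0,1\}^q}h^{|\alpha|-q}\int_\Delta|\partial^\alpha U|.
$$
Let $f_Q=\sup_Qf$, so that $\Pr(\mathbf y\in\Delta)\le h^qf_Q$ for $\Delta\subset Q$. By the inequalities of Hölder and Minkowski,
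$$
\begin{aligned}
E|U(\mathbf y)|&\le\sum_\Delta\Pr(\mathbf y\in\Delta)^{1-1/(2m)}\Big\|\sup_\Delta|U|\Big\|_{2m}\\
&\le h^{-q/(2m)}\sum_Qf_Q^{1-1/(2m)}\sum_\alpha\int_Q\big\|h^{|\alpha|}\partial^\alpha U(x)\big\|_{2m}dx .
\end{aligned}
$$
No independence between $\mathbf y$ and $U$ is used here.

For fixed $x$, $\partial^\alpha U(x)$ is a sum of centered $t$-wise independent terms. By (A.1) and Jensen's inequality, each integral is at most $C(A^{1/2}+K^{1-1/m}A^{1/(2m)})$. Finally, $\sum_Qf_Q^{1-1/(2m)}\le C$ by (A1), because $(2q+1)/2>q$. ∎

We now prove the theorem. Fix unit vectors $b_k$, and let $W_k=b_k^\top\mathbf y$ have distribution function $F_k$. It suffices to bound $S=\sum_k\xi(W_k\mid X_k)$ uniformly in the $b_k$. By (A1), the $W_k$ have finite means and densities bounded by a common constant. Put
$$
g_k(w)=\Pr(W_k\le w\mid X_k)-F_k(w).
$$
Then $g_k\in L^2(\mathbb R)$ almost surely, since $E\int g_k^2\le\int F_k(1-F_k)<\infty$. Let $\varphi_\delta$ be the $N(0,\delta^2)$ density, and let $T_\delta$ denote convolution with it.

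*Step 1: smoothing.* Let $0<\varepsilon\le1$, and let $G$ be an independent standard normal variable. Write $F_{k,\varepsilon}$ for the distribution function of $W_k+\varepsilon G$. The density bound gives
$$
|F_{k,\varepsilon}(W_k+\varepsilon G)-F_k(W_k)|\le C\varepsilon(1+|G|).
$$
By Lemma 1, and because $F_{k,\varepsilon}$ also has a bounded density,
$$
\begin{aligned}
\xi(W_k\mid X_k)&\le C\varepsilon^2+12E\int(T_\varepsilon g_k)^2dF_{k,\varepsilon}\\
&\le C\varepsilon^2+CE\int(T_1g_k)^2dF_{k,\varepsilon}+CE\int(T_\varepsilon g_k-T_1g_k)^2dw .
\end{aligned}
$$
Plancherel's identity and the inequality $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$ show that
$$
\int(T_\varepsilon g_k-T_1g_k)^2\le\int(T_\varepsilon g_k)^2-\int(T_1g_k)^2=\int_\varepsilon^12\delta\int\{(T_\delta g_k)'\}^2dw\,d\delta .
$$
Consequently,
$$
S\le C\Big\{p\varepsilon^2+A_0+\int_\varepsilon^1\delta A(\delta)\,d\delta\Big\},\tag{A.2}
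$$
where
$$
A_0=\sum_kE\int(T_1g_k)^2dF_{k,\varepsilon},\qquad A(\delta)=\sum_kE\int\{(T_\delta g_k)'\}^2dw .
$$
Both quantities are finite.

*Step 2: the coarse term.* With $\Phi$ the standard normal distribution function,
$$
T_1g_k(v)=E\{\Phi(v-W_k)\mid X_k\}-E\Phi(v-W_k).
$$
Hence $A_0=\sum_kEu_k(W_k)$, where $u_k(w)=\int T_1g_k(v)\Phi(v-w)\,dF_{k,\varepsilon}(v)$. For $l\le q$,
$$
|u_k^{(l)}|^2\le C\int(T_1g_k)^2dF_{k,\varepsilon}\le C.
$$
Lemma 2 with $\delta=1$ gives $A_0\le C(A_0^{1/2}+A_0^{1/(2m)})$, so $A_0\le C$.

*Step 3: the term at scale $\delta$.* Put $h_k=(T_\delta g_k)'$, so that
$$
h_k(v)=E\{\varphi_\delta(v-W_k)\mid X_k\}-E\varphi_\delta(v-W_k).
$$
As in Step 2, $A(\delta)=\sum_kEu_k(W_k)$, now with $u_k=T_\delta h_k$. Young's inequality gives, for $l\le q$,
$$
\delta^l|u_k^{(l)}|\le C\sup|h_k|\le C/\delta,\qquad \delta^{2l}\int\{u_k^{(l)}\}^2\le C\int h_k^2 .
$$
The hyperplane sections of a unit cube have bounded volume. Lemma 2 therefore applies with $K=C/\delta$ and $A=CA(\delta)$, and yields
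$$
A(\delta)\le C\delta^{-q/(2m)}\big\{A(\delta)^{1/2}+\delta^{-(1-1/m)}A(\delta)^{1/(2m)}\big\}.
$$
Solving this inequality gives
$$
A(\delta)\le C\delta^{-\kappa},\qquad\kappa=\max\Big\{\frac qm,\ \frac{q+2m-2}{2m-1}\Big\}.
$$

*Step 4: choice of $\varepsilon$.* If $q<2m$, then $\kappa<2$, and we let $\varepsilon\to0$ in (A.2). If $q\ge2m$, then $\kappa=q/m$, and we take $\varepsilon=p^{-m/q}$. In each case $S\le Cr(p)$. ∎

### A.3 Proof of Theorem 1(ii)

Call a finite set $\mathcal B\subset\mathbb Z^q$ *free* if no signed sum $\pm b_1\pm\dots\pm b_l$ of distinct elements, with $1\le l\le2m$, is zero.

**Lemma 3.** *For each integer $a\ge2m$ there is a set $\mathcal B(a)\subset\mathbb Z^q$ with the following properties.*

1. *Its size is between $a^q/2$ and $a^q$.*
2. *All entries of its elements lie in $[(4ma)^m,\,2(4ma)^m]$.*
3. *If $\mathcal B_0$ is free, possibly empty, and has entries in $[0,a]$, then $\mathcal B_0\cup\mathcal B(a)$ is free.*

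*Proof.* By Bertrand's postulate, choose a prime $P\in(a^q/2,a^q]$. Then $P>m$. For $x\in\{0,\dots,P-1\}$ and $1\le i\le m$, let $e_i(x)\in\{0,\dots,a-1\}^q$ be the vector of base-$a$ digits of $x^i\bmod P$. Put $e_0(x)=(1,\dots,1)^\top$ and $\beta=4ma$. Let $\mathcal B(a)$ consist of the $P$ distinct vectors
$$
b(x)=\sum_{i=0}^m\beta^{m-i}e_i(x).
$$
Properties 1 and 2 are immediate.

For property 3, suppose that a signed sum of at most $2m$ distinct elements of the union is zero. It must involve an element of $\mathcal B(a)$. Let $E_i$ be the corresponding signed sum of the $e_i(x)$, and let $E'$ be the signed sum of the elements from $\mathcal B_0$. Then
$$
\sum_{i<m}\beta^{m-i}E_i+(E_m+E')=0 .
$$
Every entry of $E_0,\dots,E_{m-1}$ and $E_m+E'$ has absolute value at most $2ma<\beta$. Reducing modulo $\beta$ repeatedly shows that all these vectors vanish.

Since $E_0=0$, the elements from $\mathcal B(a)$ carry $j$ plus signs and $j$ minus signs, for some $1\le j\le m$. The two groups of $x$'s have equal $i$th power sums modulo $P$ for every $i\le m-1$. If no element of $\mathcal B_0$ is involved, this also holds for $i=m$. If one is involved, then $j\le m-1$.

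In both cases the first $j$ power sums agree. Newton's identities, which apply because $P>m$, force the two groups to coincide. This contradicts distinctness. ∎

Translating and rescaling $\mathbf y$ leaves each $\xi_k$ unchanged. By (A2), we may therefore assume that its density is at least some $\theta\in(0,1]$ on $[0,1]^q$. On an enlarged probability space there is then an event $D$ of probability $\theta$, given which $\mathbf y$ is uniform on this cube.

Let $\{b_k\}$ be a free set with positive entries. Given $\mathbf y$ and $1_D$, generate independent signs $Z_k\in\{-1,1\}$ with means
$$
1_D\sin(2\pi b_k^\top\mathbf y).
$$
Set $X_k=Z_k+\zeta_k'$, where the $\zeta'_k$ are independent uniform variables on $(0,1)$, independent of everything else.

**Lemma 4.** *The $X_k$ are $(2m+1)$-wise independent, and $\xi(b_k^\top\mathbf y\mid X_k)\ge\theta^3/(\pi^3\|b_k\|_1^2)$.*

*Proof.* Let $\mathbf u$ be uniform on the cube. A product of $l$ distinct $Z_k$ has mean $\theta E\prod\sin(2\pi b_k^\top\mathbf u)$. For $1\le l\le2m$ this is zero, as one sees by expanding the sines and using freeness. For $l=2m+1$ it is zero by the symmetry $\mathbf u\mapsto(1,\dots,1)^\top-\mathbf u$. Thus the $Z_k$ are $(2m+1)$-wise independent uniform signs, and the first claim follows.

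Now fix $k$ and drop it from the notation. Put $W=b^\top\mathbf y$ and $\psi(s)=E[Z\,1\{F_W(W)\le s\}]$. Then $\psi$ is 1-Lipschitz, and $\xi(W\mid X)=6\int_0^1\psi^2$.

Cut $[0,\|b\|_1]$ into $2\|b\|_1$ intervals $I$ of length $1/2$. The sine has constant sign on each of them. Over $F_W(I)$, the function $\psi$ therefore changes in absolute value by
$$
v_I=\theta E\big\{|\sin(2\pi b^\top\mathbf u)|\,1(b^\top\mathbf u\in I)\big\}.
$$
Since $b^\top\mathbf u$ is uniform modulo one, $\sum_Iv_I=2\theta/\pi$. Also,
$$
\int_{F_W(I)}\psi^2\ge\Big|\int_{F_W(I)}\psi^2\psi'\Big|\ge\frac{v_I^3}{12}.
$$
Jensen's inequality gives $\sum_Iv_I^3\ge(2\theta/\pi)^3/(2\|b\|_1)^2$, which proves the second claim. ∎

By Lemmas 3 and 4, each element of $\mathcal B(a)$ gives a predictor with $\xi_k\ge ca^{-2m}$. The whole block thus contributes at least $ca^{q-2m}$ to the sum. We choose the free set as follows, and add independent predictors if it has fewer than $p$ elements.

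- If $q<2m$, use the single vector $(1,\dots,1)^\top$.
- If $q>2m$, use $\mathcal B(a)$ with $a=\lfloor p^{1/q}\rfloor$. The sum is at least $cp^{1-2m/q}$.
- If $q=2m$, put $a_1=2m$ and $a_{j+1}=2(4ma_j)^m$, and use the union of $\mathcal B(a_1),\dots,\mathcal B(a_J)$.

In the last case the blocks are disjoint, and their union is free by Lemma 3. It has at most $2a_J^q$ elements and contributes at least $cJ$. For $m=1$ we have $a_j=2\cdot8^{j-1}$, so we may take $J\ge c\log p$. For $m\ge2$ we have $\log a_j\le Cm^j$, so we may take $J\ge c\log\log p$. ∎

### A.4 Proof of Corollary 1

If $N=N(\eta)\ge2$, apply Theorem 1(i) to those $N$ predictors alone. This gives $N\eta\le Cr(N)$, and the upper bounds follow. For the lower bound, use $\mathcal B(a)$ with $a=\lfloor c\eta^{-1/(2m)}\rfloor$ and $c$ sufficiently small. ∎

### A.5 Proof of Theorem 2

We use the hierarchical cutting theorem of Chazelle (1993), as restated in Chan and Zheng (2022, Lemma 2.2).

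> For each $d\ge1$ there are constants $\rho>1$ and $C$ with the following property. Given $N$ hyperplanes in general position in $\mathbb R^d$ and $1<R\le N$, there are nested decompositions $\Xi_1,\dots,\Xi_J$ of $\mathbb R^d$ into possibly unbounded simplices, with $J=\lceil\log_\rho R\rceil$. The decomposition $\Xi_j$ has at most $C\rho^{jd}$ cells, and the interior of each cell meets at most $N\rho^{-j}$ of the hyperplanes.

*Step 1: reduction to half-spaces through a common point.* Let $\mu$ be the law of $\mathbf y$. For any $b_k\ne0$,
$$
\sum_k\xi(b_k^\top\mathbf y\mid X_k)=6\int\sum_k\operatorname{Var}\big[\Pr\{b_k^\top(\mathbf y-y_0)>0\mid X_k\}\big]\,d\mu(y_0).
$$
It suffices to bound the inner sum uniformly in $y_0$. Its hyperplanes share a point, which lowers the effective dimension to $d=q-1$.

Fix $y_0$ and put $\mathbf z=\mathbf y-y_0$. Define
$$
g_k=\Pr(b_k^\top\mathbf z>0\mid X_k)-\Pr(b_k^\top\mathbf z>0),\qquad\sigma_k^2=Eg_k^2 .
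$$
The inner sum is $S=\sum_k\sigma_k^2=E\sum_kg_k1(b_k^\top\mathbf z>0)$. We may assume that $S>0$.

*Step 2: partitions.* Put $\nu_k=1+\lceil p\sigma_k^2/S\rceil$, so that $p\le\sum_k\nu_k\le3p$. Replace $b_k$ by $\nu_k$ nearby vectors $b_{ki}$. Choose them so that the hyperplanes $\{b_{ki}^\top x=0\}$ have traces in general position in $\{x_q=1\}\cong\mathbb R^d$. Let
$$
h_k(x)=\nu_k^{-1}\sum_i1(b_{ki}^\top x>0).
$$
The law of $\mathbf z$ gives zero mass to hyperplanes, so the perturbations can be made small enough that
$$
S/2\le E\sum_kg_kh_k(\mathbf z).\tag{A.3}
$$

Apply the cutting theorem with $R=p^{1/q}$, and put $\varepsilon_j=\rho^{-j}$. The cells of level $j\ge1$ are the open cones over the simplices of $\Xi_j$, together with their negatives. Level $0$ has the single cell $\mathbb R^q$. There are at most $C\varepsilon_j^{-d}$ cells of level $j$, and $\mathbf z$ lies in one of them almost surely.

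Let $o_k(\Delta)\in[0,1]$ be the oscillation of $h_k$ on a cell $\Delta$ of level $j$. Then $\sum_k\nu_ko_k(\Delta)\le3p\varepsilon_j$, and hence
$$
\sum_k\sigma_k^2o_k(\Delta)\le3\varepsilon_jS,\qquad\sum_ko_k(\Delta)\le3p\varepsilon_j.\tag{A.4}
$$

*Step 3: chaining.* Fix a point in each cell. Let $x_j$ be the point of the level-$j$ cell containing $\mathbf z$, and write
$$
h_k(\mathbf z)=h_k(x_0)+\sum_{j=1}^J\{h_k(x_j)-h_k(x_{j-1})\}+\{h_k(\mathbf z)-h_k(x_J)\}.
$$
The first term contributes zero to (A.3), because $x_0$ is nonrandom.

The $j$th increment gives one of at most $C\varepsilon_j^{-d}$ fixed linear combinations of the $g_k$. By pairwise independence and (A.4), each is centered with variance at most $3\varepsilon_{j-1}S$. The expected maximum of their absolute values is at most the square root of the sum of their variances, which is at most $C(\varepsilon_j^{1-d}S)^{1/2}$.

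The last term contributes at most $E\max_\Delta\sum_ko_k(\Delta)|g_k|$, where the maximum is over cells of level $J$. By (A.4) and the Cauchy–Schwarz inequality, each of these sums has mean at most $3\varepsilon_J(pS)^{1/2}$. Each has variance at most $3\varepsilon_JS$, so their fluctuations are bounded as above.

Substituting in (A.3) and dividing by $S^{1/2}$ gives
$$
S^{1/2}\le C\Big\{\sum_{j=1}^J\varepsilon_j^{(2-q)/2}+\varepsilon_Jp^{1/2}\Big\}.
$$
Here $\varepsilon_J$ is of order $p^{-1/q}$. The right side is $O(\log p)$ for $q=2$ and $O(p^{1/2-1/q})$ for $q\ge3$. This proves the upper bounds.

*Step 4: lower bounds.* For $q\ge3$, apply Theorem 1(ii) with $t=3$.

For $q=2$, we may assume that $p$ is a power of 4, adding independent predictors otherwise. By Narayanan (2018, Theorem 1), there are pairwise independent uniform signs $Z_k$ whose partial sums $S_i$ satisfy
$$
E\max_i|S_i|\ge c\sqrt p\log p .
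$$
Multiplying all of them by one independent uniform sign makes them three-wise independent and preserves this bound.

Put $b_k=(1,-k)^\top$ and $S_0=0$. At $x=\pm(i+1/2,1)^\top$, with $0\le i\le p$,
$$
\sum_kZ_k\operatorname{sign}(b_k^\top x)=\pm(2S_i-S_p).
$$
Let $\mathbf z$ maximize this sum over these points. Since $2|S_i|\le|2S_i-S_p|+|2S_0-S_p|$, the maximum is at least $\max_i|S_i|$. The numbers $c_k=E\{Z_k\operatorname{sign}(b_k^\top\mathbf z)\}$ therefore satisfy $\sum_kc_k\ge c\sqrt p\log p$. It follows that $\sum_kc_k^2\ge c\log^2p$.

Take $X_k=Z_k+\zeta_k'$ as before, and $\mathbf y=B\mathbf z+\mathbf e$. Here $B$ is an independent Bernoulli$(1/2)$ variable, and $\mathbf e$ is independent and uniform on a disc so small that $|b_k^\top\mathbf e|<1/4$ for all $k$. Since $|b_k^\top\mathbf z|\ge1/2$, the interval $(-1/4,1/4)$ has mass $1/2$ under the law of $b_k^\top\mathbf y$. For $w$ in this interval,
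$$
\operatorname{Var}\{\Pr(b_k^\top\mathbf y>w\mid X_k)\}=\tfrac14\operatorname{Var}\{\Pr(b_k^\top\mathbf z>0\mid Z_k)\}=c_k^2/16 .
$$
Hence $\xi_k\ge3c_k^2/16$, and the lower bound follows. ∎

### A.6 Proof of Theorem 3

Part (i) follows from $\xi(X_k\mid b^\top\mathbf y)\le1$.

For (ii), use the construction of Section A.3 with $\theta=1$. It can be realized as
$$
X_k=\operatorname{sign}\{1+\sin(2\pi b_k^\top\mathbf y)-2\zeta_k\}+\zeta_k',
$$
where the $\zeta_k$ and $\zeta_k'$ are independent uniform variables, independent of $\mathbf y$. For the added predictors take $X_k=\zeta_k'$ and $b_k=(1,\dots,1)^\top$. In both cases $X_k=H_k(b_k^\top\mathbf y,\zeta_k,\zeta_k')$ for a function $H_k$ that is continuous almost everywhere.

Write $\langle\cdot\rangle$ for the fractional part. As the integer $M$ tends to infinity,
$$
\big(\mathbf y,\ (\langle M^{2k-1}b_k^\top\mathbf y\rangle,\langle M^{2k}b_k^\top\mathbf y\rangle)_{k\le p}\big)\ \xrightarrow{\ d\ }\ \big(\mathbf y,\ (\zeta_k,\zeta_k')_{k\le p}\big).
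$$
Indeed, a nontrivial character of the torus, evaluated at the left side, is a character of $\mathbf y$ whose frequency is a nonzero polynomial in $M$. Its mean is therefore zero for large $M$.

By Skorokhod's representation theorem, we may realize this convergence almost surely, with uniform vectors $\mathbf y_M$ on the left. We keep the predictors defined from the right side, so they remain exactly $t$-wise independent. Since $\mathbf y_M\to\mathbf y$ and these vectors have the same law, Lemma 1 gives
$$
\xi(b_k^\top\mathbf y_M\mid X_k)\to\xi(b_k^\top\mathbf y\mid X_k).
$$

Next, put
$$
X_{k,M}=H_k\big(b_k^\top\mathbf y_M,\langle M^{2k-1}b_k^\top\mathbf y_M\rangle,\langle M^{2k}b_k^\top\mathbf y_M\rangle\big).
$$
This is a function of $b_k^\top\mathbf y_M$, and it converges almost surely to $X_k$. Conditional expectation minimizes squared error, so
$$
1-\xi(X_k\mid b_k^\top\mathbf y_M)\le6\int E\{1(X_k\le x)-1(X_{k,M}\le x)\}^2dF_{X_k}(x)\to0 .
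$$
For every $k$ we conclude that
$$
\liminf_{M\to\infty}MCCD(X_k,\mathbf y_M)\ge\frac{1+\xi(b_k^\top\mathbf y\mid X_k)}2 .
$$
Summing over $k$, using the bounds of Section A.3 and taking $M$ large proves (ii). Taking $X_k=\zeta_k'$ for all $k$ proves (iii). ∎
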